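# Exact Pre-conditioning of Second-Order Cone Constraints for the Fast Alternating Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fast alternating minimization algorithm (FAMA) can be slow on model predictive control (MPC) problems with eccentric ellipsoidal or second-order cone constraints. A general matrix pre-conditioner for such a constraint either changes the solution or destroys the closed-form projection. We show that auxiliary variables remove this conflict. For a strongly convex quadratic cost and any block-diagonal pre-conditioner, we construct a problem with the same solution whose constraints are half-lines and standard second-order cones. If an optimal multiplier exists, FAMA applied to this problem from an explicit starting point attains the cold-start complexity bound of the pre-conditioner, up to a factor $O(\sqrt{\min\{n,\log 2\kappa\}})$. Here $n$ and $\kappa$ bound the dimensions and condition numbers of the blocks. For large $\kappa$, each constraint is replaced by $O(n\log\log\kappa)$ cones. We also prove two lower bounds for projection onto an ellipsoid with axis ratio $\kappa$. Without auxiliary variables, every exact description of a certain four-dimensional ellipsoid needs $\kappa/4$ cold-started iterations to halve the error in the worst case. With auxiliary variables, a multiplier bound independent of $\kappa$ requires $\Omega(n\log\log\kappa)$ cones in the worst case as $\kappa\to\infty$.

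## 1. INTRODUCTION

An MPC controller has to solve an optimization problem within every sampling period. First-order methods suit this task because their iterations are elementary and their number can be bounded in advance. The bounds, however, depend on the way in which the constraints are written.

Pu et al. [2014] apply FAMA (Goldstein et al. [2014]) to MPC with polytopic and second-order cone constraints. They bound the primal error in terms of the step-size and an optimal multiplier. The evaluation of such bounds is studied in Richter et al. [2013] and Pu et al. [2017], and their improvement by a change of metric in Giselsson and Boyd [2015].

Linear inequalities can be rescaled one at a time. The rows of a cone constraint cannot, since unequal scaling turns a circular cone into an elliptic one. Conic solvers therefore use a common factor within each cone (O'Donoghue et al. [2016]) or an automorphism of the cone (Xiong and Freund [2024]). Pu et al. [2014] instead replace the ellipsoid by a better conditioned one inside it, and point out that this modifies the solution. This raises the question of whether the benefit of a full matrix pre-conditioner can be obtained while keeping both the solution and the algorithm.

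The known alternatives change the algorithm. One can project onto the ellipsoid by iterative root finding (Moré and Sorensen [1983], Ye [1994]) and account for the resulting errors (Schmidt et al. [2011]). Krupa et al. [2024] retain a closed-form projection in the alternating direction method of multipliers by using the metric of the terminal ellipsoid, so that the metric is dictated by the constraint.

We answer the question affirmatively for strongly convex quadratic costs. The contributions are:

- **Exact pre-conditioning:** Any block-diagonal pre-conditioner can be realized by a lifted problem with the same solution. Whenever an optimal multiplier exists, the cold-start bound is retained up to a factor $O(\sqrt n)$, regardless of the condition number (Theorem 4.1).
- **Terminal ellipsoids:** Consider a controllable system, a horizon of at least the state dimension, and a given feasibility margin in the polytopic constraints. We obtain an iteration bound that contains neither the eccentricity of the terminal ellipsoid nor its multiplier (Corollary 4.2).
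- **Necessity of lifting:** Already in four dimensions, scaling, cone automorphisms and any finite number of redundant constraints leave the cold-start iteration count at least linear in the axis ratio (Theorem 5.1).
- **Optimal size:** As $\kappa\to\infty$, the number of cones in our construction is optimal up to a universal factor, among lifted problems of the form (15) with a multiplier bound independent of $\kappa$ (Theorem 5.2).

Several ingredients are borrowed. Folding by reflections comes from Ben-Tal and Nemirovski [2001] and Kaibel and Pashkovich [2011], who use it to obtain small polyhedral lifts. Convexification by quadratic terms that vanish at the relevant points goes back to Hammer and Rubin [1970]. Our size bound uses the cone factorizations of Gouveia et al. [2013]. Briët et al. [2015] show that semidefinite factorizations can be rescaled to be bounded. For FAMA we need more, namely bounded multipliers together with a strongly convex lifted cost.

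## 2. FAMA AND BLOCK PRE-CONDITIONING

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $|u|_H^2=u^THu$. Logarithms are to base two. The dual of a cone $K$ is $K^*$. The second-order cone is $\mathbb L^n=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}:|x|\le t\}$, so $\mathbb L^1$ is a half-line. We identify $\mathbb L^n$ with its rotated copy
$$\mathbb Q=\{(r_1,r_2,r_3):2r_1r_2\ge|r_3|^2,\ r_1,r_2\ge0\}.$$
A *standard cone* is a finite product of such cones. It is self-dual and has a closed-form projection. Constants hidden in $O(\cdot)$ are universal unless stated otherwise.

### 2.2 Fast alternating minimization algorithm

After elimination of the states, the MPC problem takes the following form.

**Problem 2.1.**
$$\min_u\ f(u)=\tfrac12u^THu+h^Tu\qquad\text{s.t.}\quad C_iu-d_i\in\mathbb L^{n_i},\quad i=1,\dots,M.$$

Here $H\succ0$, and only $h$ and $d$ depend on the measured state. We stack the constraints as $Cu-d\in\mathbb C$. We write $u^*$ for the solution, $u(\lambda)=H^{-1}(C^T\lambda-h)$ for the minimizer of the Lagrangian, and $\bar u=u(0)$.

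**Algorithm 1** (FAMA, in terms of the multipliers). Choose $\tau>0$ with $\tau C^TC\preceq H$, and set $\hat\lambda^1=\lambda^0$ and $t_1=1$. For $k=1,2,\dots$:

1. $\lambda^k=\Pr_{\mathbb C}\big(\hat\lambda^k-\tau(Cu(\hat\lambda^k)-d)\big)$ and $u^k=u(\lambda^k)$.
2. $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.
3. $\hat\lambda^{k+1}=\lambda^k+(t_k-1)(\lambda^k-\lambda^{k-1})/t_{k+1}$.

**Lemma 2.2** (Pu et al. [2014], Theorem 3.6, in the $H$-norm). For any optimal multiplier $\lambda^*$ and all $k\ge1$,
$$|u^k-u^*|_H\le\frac{2|\lambda^0-\lambda^*|}{\sqrt\tau\,(k+1)}.$$

*Proof.* Let $\mathcal D$ be the dual function. Theorem 4.4 of Beck and Teboulle [2009] bounds $\mathcal D(\lambda^*)-\mathcal D(\lambda^k)$ by $2|\lambda^0-\lambda^*|^2/(\tau(k+1)^2)$. This difference equals $\frac12|u^k-u^*|_H^2+(\lambda^k)^T(Cu^*-d)$, and the last term is non-negative. ∎

A *block pre-conditioner* is an invertible matrix $P=\operatorname{diag}(P_1,\dots,P_M)$, with $P_i\in\mathbb R^{n_i\times n_i}$, normalized so that
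$$C^TP^TPC\preceq H.\tag{1}$$
Let $\kappa_i=\|P_i\|\|P_i^{-1}\|$. The constraints are equivalent to
$$y_i(u):=P_i(C_iu-d_i)\in K_i:=P_i\mathbb L^{n_i}.$$
If exact projections onto the cones $K_i$ were available, FAMA with $\tau=1$ and the cold start $\lambda^0=0$ would satisfy
$$|u^k-u^*|_H\le\frac{2|P^{-T}\lambda^*|}{k+1}.\tag{2}$$
Our aim is to match (2) using standard cones only.

### 2.3 Lifts

**Definition 2.3.** Let $K$ be a closed convex cone contained in a closed half-space $\mathbb H$. A *lift of $K$ with constant $\Gamma$* consists of a standard cone $\mathbb K$, a linear map $L(y,w)$, a symmetric matrix $\Theta$ and a map $y\mapsto w(y)$ on $\mathbb H$. With $a(y)=L(y,w(y))$, we require:

- **(L1)** $\Theta\mathbb K\subseteq\mathbb K$ and $\|\Theta\|\le\Gamma$.
- **(L2)** $a(y)\in\mathbb K$ for $y\in K$. For $y,y'\in\mathbb H$, we have $a(y)^T\Theta a(y')\ge0$, with equality if $y=y'$.
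- **(L3)** $L(0,\cdot)$ is injective, and every $a=L(y,w)$ satisfies $|a|^2\le\frac12|y|^2+a^T\Theta a$.
- **(L4)** For each $\nu\in K^*$ there is $\pi\in\mathbb K$ such that $|\pi|\le\Gamma|\nu|$ and $\pi^TL(y,w)=\nu^Ty$ for all $(y,w)$.

The term $\frac12a^T\Theta a$ will be added to the cost. By (L1) and (L2) it does not move the solution, and by (L3) it supplies strong convexity in $w$. A half-line has the lift $L(y)=y/\sqrt2$, $\Theta=0$, with constant $\sqrt2$.

## 3. WELL-CONDITIONED LIFTS OF ELLIPTIC CONES

An elliptic cone is defined by a quadratic inequality whose coefficients may lie on widely separated scales. We subtract its terms one scale at a time, and store the remainder as a product of two linear forms. Between scales, this product has to be divided by a large number. The difficulty is to share the division between the two factors in a way that depends on the point and is compatible with convexity. Two lemmas prepare this step.

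### 3.1 The minimum of a geometric family of linear forms

For an integer $m\ge0$, define
$$\ell_{m,i}(X,Y)=16^{-i}X+16^{i-m}Y,\qquad \mu_m=\min_{0\le i\le m}\ell_{m,i}.$$

A *gate* with input linear forms $\ell,\ell'$ is a new variable $o$ with the slacks $s=\ell-o$ and $s'=\ell'-o$. Its *canonical value* is $o=\min\{\ell,\ell'\}$, for which $s,s'\ge0$ and $ss'=0$. For arbitrary $o$,
$$s^2+s'^2=(\ell-\ell')^2+2ss',\qquad o^2+(\ell+\ell'-o)^2=\ell^2+\ell'^2+2ss'.\tag{3}$$

A *circuit* is a sequence of gates whose inputs are linear in $X$, $Y$ and the earlier gates. It has a linear output $\phi$. Its slack vector $S$ lists all slacks, where the two slacks of a gate may be scaled by a common positive factor. A *gate form* $G(S)$ is a sum over the gates of the product of their two entries in $S$, with coefficients in $[0,16]$.

**Lemma 3.1.** For each $m\ge0$ there are a circuit with at most $1+2\log(m+1)$ gates and a gate form $G$ with the following properties.

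1. At the canonical values, $\phi=\mu_m(X,Y)$.
2. For each $i\in\{0,\dots,m\}$ there is $\pi\ge0$ with $|\pi|_1\le3$ and $\ell_{m,i}(X,Y)-\phi=\pi^TS$.
3. $\phi^2+|S|^2\le9(X^2+Y^2)+G(S)$.

Properties 2 and 3 hold for all values of the variables.

*Proof.* We use induction on $m$. The first gate $o$ has inputs $X,Y$ and slacks $s_1,s_1'$. Put $\bar o=X+Y-o$ and
$$E=o^2+\bar o^2=X^2+Y^2+2s_1s_1'.$$
For $i\le m/2$, the number $c_i=16^{-i}-16^{i-m}$ lies in $[0,1]$, and
$$\ell_{m,i}(X,Y)-\ell_{m,i}(o,\bar o)=c_is_1,\qquad \ell_{m,m-i}(X,Y)-\ell_{m,i}(o,\bar o)=c_is_1'.\tag{4}$$
Hence $\mu_m(X,Y)=\min_{i\le m/2}\ell_{m,i}(o,\bar o)$ at the canonical value of $o$. For all values, we have
$$s_1^2+s_1'^2\le2(X^2+Y^2)+2s_1s_1',\qquad \ell_{m,0}(o,\bar o)^2\le2E.\tag{5}$$

If $m\le1$, take $\phi=\ell_{m,0}(o,\bar o)$ and $G=16s_1s_1'$. The claims follow from (4), (5) and $2E\le7E$.

Let $m\ge2$ and $m'=\lfloor m/2\rfloor-1$. Apply the circuit for $m'$ to the inputs $(X',Y')=(o,16^{m'+2-m}\bar o)$, obtaining $\phi'$, $S'$ and $G'$. These inputs satisfy $X'^2+Y'^2\le E$ and
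$$\ell_{m,i}(o,\bar o)=\ell_{m',i-1}(X',Y')/16,\qquad 1\le i\le m/2.$$
Let $\phi$ be a last gate with inputs $\ell_{m,0}(o,\bar o)$ and $\phi'/16$, and with slacks $s_2,s_2'$. Set $S=(s_1,s_1',S'/4,s_2,s_2')$. Property 1 and the gate count follow.

The difference $\ell_{m,i}(o,\bar o)-\phi$ equals $s_2$ for $i=0$. For $1\le i\le m/2$ it equals $s_2'+(\ell_{m',i-1}(X',Y')-\phi')/16$. Together with (4), this gives property 2 with $|\pi|_1\le2+3/4$.

Finally, (3), (5) and the induction hypothesis give
$$\phi^2+s_2^2+s_2'^2+|S'/4|^2\le6E+\tfrac1{16}(\phi'^2+|S'|^2)+4s_2s_2'\le7E+G'(S'/4)+4s_2s_2'.$$
Adding the first inequality in (5) proves property 3 with $G=16s_1s_1'+G'(S'/4)+4s_2s_2'$. ∎

The next lemma shows that two such minima determine an exact and balanced factorization of a product.

**Lemma 3.2.** Let $m\ge1$ and $0\le b\le z\le16^{2m}b$. Define
$$\phi=\mu_m(z,16^mb),\quad\chi=\mu_{m-1}(z,16^mb),\quad\xi=(\chi-\phi)/15,\quad\zeta=\phi-\xi.$$
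Then $\xi\zeta=zb$ and $b\le\xi\le\zeta\le\min\{16\xi,z\}$. Moreover, the two minima are attained by members $\ell,\ell'$ of their respective families such that the linear forms $\bar\xi=(\ell'-\ell)/15$ and $\bar\zeta=\ell-\bar\xi$ satisfy $\bar\xi\bar\zeta=zb$ identically in $(z,b)$.

*Proof.* The case $b=0$ is immediate. Otherwise, the first minimum is attained by $16^{-i}z+16^ib$ when $16^{2i-1}\le z/b\le16^{2i+1}$. The second is attained by $16^{-i}z+16^{i+1}b$ when $16^{2i}\le z/b\le16^{2i+2}$. For $0\le i<m$ we therefore obtain
$$(\bar\xi,\bar\zeta)=\begin{cases}(16^ib,\ 16^{-i}z)&\text{if }16^{2i}\le z/b\le16^{2i+1},\\(16^{-i-1}z,\ 16^{i+1}b)&\text{if }16^{2i+1}\le z/b\le16^{2i+2}.\end{cases}$$
All claims can be read from this formula. ∎

### 3.2 Construction of the lift

**Theorem 3.3.** Let $P\in\mathbb R^{n\times n}$ be invertible with condition number $\kappa$. The cone $K=P\mathbb L^n$ has a lift with constant $O(\sqrt{\min\{n,\log2\kappa\}})$. The numbers of auxiliary variables and of factors of $\mathbb K$ are $O(N_0)$, and the dimension of $\mathbb K$ is $n+O(N_0)$, where
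$$N_0=n\log\Big(1+\frac{\log2\kappa}{n}\Big).$$
The map $w(\cdot)$ is given by explicit formulas.

*Proof.* We may assume $n\ge2$.

**Step 1: Grouping the axes.** The matrix $P^{-T}\operatorname{diag}(1,-I)P^{-1}$ has one positive and $n-1$ negative eigenvalues. Their absolute values have ratios of at most $\kappa^2$. In suitable orthonormal coordinates $y=(t,x)$, we therefore have
$$K=\{|Dx|\le t\},\qquad D=\operatorname{diag}(D_i),\quad0<D_i\le\kappa.$$
Take $\mathbb H=\{t\ge0\}$.

Let $k(i)$ be the smallest positive integer with $D_i\le16^{k(i)}$. Denote the distinct values of $k(i)$ by $k_1<\dots<k_q$, and set $k_0=0$. Then $q\le n$ and $q\le k_q\le\log2\kappa$. Put $\sigma_j=16^{2k_j}$, and let the vector $v_j$ collect the entries $16^{-k_j}D_ix_i$ with $k(i)=k_j$. It follows that
$$|Dx|^2=\sum_j\sigma_j|v_j|^2,\qquad\sum_j|v_j|^2\le|x|^2.$$

**Step 2: The constraints.** Start with the linear forms $\alpha_0=\beta_0=t$. For stage $j=1,\dots,q$, let
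$$m=k_j-k_{j-1},\qquad b=16^{1-2m}\beta_{j-1}.$$
We omit the index $j$ on quantities used within a single stage.

Introduce variables $z$ and $\delta$, and the circuits of Lemma 3.1 for $m$ and $m-1$, both with inputs $(z,16^mb)$. Call their outputs $\phi$ and $\chi$, their combined slack vector $S$, and the sum of their gate forms $G(S)$. Define the linear forms
$$\begin{gathered}\xi=(\chi-\phi)/15,\qquad\zeta=\phi-\xi,\qquad e=z-\alpha_{j-1},\qquad g=z-\xi,\\ \alpha'=\xi-e,\qquad\beta'=\zeta/16,\\ \alpha_j=\alpha'-\delta,\qquad\beta_j=\beta'+\delta,\qquad\Delta=\beta'-\alpha'+\delta.\end{gathered}$$
The constraints of the stage are
$$S\ge0,\quad g\ge0,\quad\zeta-b\ge0,\quad\frac e{\sqrt q}\ge0,\quad\Big(\delta,\frac\Delta{\sqrt q},\frac{\sqrt2\,v_j}{q^{1/4}}\Big)\in\mathbb Q.\tag{6}$$
After the last stage we impose $\alpha_q\ge0$. We write all these constraints, with the displayed scaling, as $L_0(y,w)\in\mathbb K$.

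Stage $j$ uses $O(\log(1+k_j-k_{j-1}))$ variables and cones. By concavity of the logarithm, the total is $O(q\log(1+k_q/q))$. This is $O(N_0)$, because $r\log(1+k_q/r)$ increases with $r$.

Expanding the definitions gives the polynomial identity
$$\sigma_{j-1}\alpha_{j-1}\beta_{j-1}-\sigma_j\alpha_j\beta_j-\sigma_j|v_j|^2=\frac{\sigma_j}{16}(zb-\xi\zeta)+\frac{\sigma_j}{16}e(\zeta-b)+\sigma_j(\delta\Delta-|v_j|^2).\tag{7}$$

**Step 3: Canonical values.** For $y\in\mathbb H$, define $w(y)$ stage by stage. Set $z=\max\{\alpha_{j-1},b\}$, give the gates their canonical values, and set
$$\delta=\tfrac12\Big(\alpha'-\beta'+\sqrt{(\alpha'-\beta')^2+4|v_j|^2}\Big).$$

Suppose that $\beta_{j-1}\ge\max\{\alpha_{j-1},0\}$, which holds for $j=1$. Then $0\le b\le z\le16^{2m}b$, so Lemma 3.2 applies. In particular, $e>0$ implies $z=\xi=\zeta=b$. All constraints (6) hold, and
$$zb=\xi\zeta,\qquad eg=e(\zeta-b)=0,\qquad\delta\Delta=|v_j|^2,\qquad G(S)=0.\tag{8}$$
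Since $\beta_j\ge\beta'\ge0$ and $\beta_j-\alpha_j=\delta+\Delta\ge0$, the induction continues.

By (7) and (8), the canonical values satisfy
$$\sigma_j\alpha_j\beta_j=t^2-\sum_{i\le j}\sigma_i|v_i|^2.\tag{9}$$
If $t>0$, all $\beta_j$ are positive, and if $y=0$, all variables vanish. Hence $\alpha_j\ge0$ for every $j$ when $y\in K$, and $L_0(y,w(y))\in\mathbb K$.

**Step 4: The quadratic term.** Define
$$G_j=2eg+2(\delta\Delta-|v_j|^2)+\tfrac1{36}G(S),\qquad\mathcal G=\sum_{j=1}^q(2-j/q)\,G_j.$$
Each term of $\mathcal G$ is a non-negative multiple of either a product of two half-line entries of $L_0$, or the form $2r_1r_2-|r_3|^2$ of one block in $\mathbb Q$. The coefficients are $O(\sqrt q)$, and different terms use different entries. Thus $\mathcal G=L_0(y,w)^T\Theta_0L_0(y,w)$ for a symmetric $\Theta_0$ with
$$\Theta_0\mathbb K\subseteq\mathbb K,\qquad\|\Theta_0\|=O(\sqrt q).$$
The last entry $\alpha_q$ does not occur in these terms, and all other constraints hold at the canonical values throughout $\mathbb H$. Together with (8), this proves (L2).

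To prove (L3), let the variables be arbitrary. Since $\alpha_{j-1}=\alpha'+g$, we have
$$\alpha_{j-1}^2-\alpha'^2+2eg=z^2-\xi^2,\qquad\alpha'^2-\alpha_j^2+2\delta\Delta=\beta_j^2-\beta'^2.$$
The definitions give $\xi^2+\beta'^2\le\frac4{225}(\phi^2+\chi^2)\le\frac1{54}(\phi^2+\chi^2)$. Lemma 3.1 and $|16^mb|\le|\beta_{j-1}|$ give
$$\phi^2+\chi^2+|S|^2\le18(z^2+\beta_{j-1}^2)+G(S).$$
Put $V_j=\alpha_j^2+\frac34\beta_j^2$ and $E_j=z^2+\beta_{j-1}^2+\beta_j^2+\phi^2+\chi^2+|S|^2$. Combining these relations yields
$$V_{j-1}-V_j+G_j+2|v_j|^2\ge E_j/108.$$
Multiply by $2-j/q\in[1,2]$ and sum by parts:
$$\mathcal G+4|y|^2\ge\frac1{108}\sum_{j=1}^qE_j+\frac1q\sum_{j=0}^{q-1}\alpha_j^2+\alpha_q^2.\tag{10}$$

The squared norms of $S$, $g$, $\zeta-b$ and $\delta=\beta_j-\beta'$ are $O(E_j)$. Also $e^2\le2E_j+2\alpha_{j-1}^2$ and $\Delta^2=(\beta'-\alpha_j)^2\le2E_j+2\alpha_j^2$. In view of the scaling in (6), inequality (10) implies
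$$|L_0(y,w)|^2\le c_0(\mathcal G+5|y|^2)$$
for a universal $c_0$. Set $L=L_0/\sqrt{10c_0}$ and $\Theta=c_0\Theta_0$. This gives (L1) with constant $O(\sqrt q)$, and the inequality in (L3).

If $L(0,w)=0$, then in each stage successively $e=0$ forces $z=0$, $S=0$ forces the gates to vanish, and $\delta=0$. Hence $L(0,\cdot)$ is injective.

**Step 5: Canonical values on the boundary.** Let $y^*\ne0$ satisfy $|Dx^*|=t^*$, and mark its canonical values by a star. Put
$$\nu=(t^*,-D^2x^*),\qquad\rho_j=\sigma_j|v_j^*|,\qquad\rho^2=\sum_j\rho_j^2,\qquad B_j=\sigma_j\beta_j^*.$$
Since $16^{k(i)}\le16\max\{1,D_i\}$, we have $B_0=t^*\le\rho\le16|\nu|$. Moreover, $\sigma_jb^*/16=B_{j-1}$, so
$$B_j-B_{j-1}=\frac{\sigma_j}{16}(\zeta^*-b^*)+\sigma_j\delta^*.\tag{11}$$
Both terms on the right are non-negative. We claim that $B_q\le6\rho$.

By (8) and (9),
$$\sigma_j^2\alpha'^*\beta'^*=\sigma_j\sum_{i\ge j}\sigma_i|v_i^*|^2\le\rho^2.$$
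Since $0\le\alpha'^*\le\xi^*\le16\beta'^*$, it follows that $\sigma_j\alpha'^*\le4\rho$. If $e^*>0$, then $\sigma_j\beta'^*=B_{j-1}$. If $e^*=0$, then $\beta'^*\le\xi^*=\alpha'^*$, so $\sigma_j\beta'^*\le\rho$.

Whenever $B_j\ge5\rho$, we have $\sigma_j\Delta^*=B_j-\sigma_j\alpha'^*\ge\rho$. Then $\sigma_j\delta^*\le\rho_j^2/\rho$ by (8). Consequently,
$$B_j\le\max\big\{5\rho,\ \max\{B_{j-1},\rho\}+\rho_j^2/\rho\big\}.$$
Induction gives $B_j\le5\rho+\sum_{i\le j}\rho_i^2/\rho\le6\rho$, as claimed.

**Step 6: The multipliers.** Sum (7) over $j$ and take the differential at $(y^*,w(y^*))$. Since $\alpha_q^*=0$, we obtain the identity of linear forms
$$\begin{aligned}2\nu^Ty=B_q\alpha_q+\sum_j\Big[&\frac{\sigma_j}{16}\big(b^*z+z^*b-\zeta^*\xi-\xi^*\zeta\big)+\frac{\sigma_j}{16}\big(e^*(\zeta-b)+(\zeta^*-b^*)e\big)\\&+\sigma_j\big(\Delta^*\delta+\delta^*\Delta-2v_j^{*T}v_j\big)\Big].\end{aligned}\tag{12}$$
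We express the three terms in the bracket through the constraints (6).

For the first term, take $\ell,\ell',\bar\xi,\bar\zeta$ from Lemma 3.2 at $(z^*,b^*)$. Differentiating $\bar\xi\bar\zeta=zb$ shows that
$$b^*z+z^*b-\zeta^*\xi-\xi^*\zeta=\zeta^*(\bar\xi-\xi)+\xi^*(\bar\zeta-\zeta)=\frac{16\xi^*-\zeta^*}{15}(\ell-\phi)+\frac{\zeta^*-\xi^*}{15}(\ell'-\chi).$$
The two coefficients are non-negative and sum to $\xi^*$. By Lemma 3.1, the first term is a non-negative combination of the entries of $S$, with coefficient sum at most $3\sigma_j\xi^*/16\le3B_j$.

In the second term, the entry $\zeta-b$ has coefficient $\sigma_je^*/16\in[0,B_{j-1}]$. The entry $e/\sqrt q$ has coefficient $\sqrt q\,\sigma_j(\zeta^*-b^*)/16\ge0$.

The third term is the inner product of the last block in (6) with
$$\sigma_j\big(\Delta^*,\ \sqrt q\,\delta^*,\ -\sqrt2q^{1/4}v_j^*\big)\in\mathbb Q.$$
This vector has norm $\sigma_j\Delta^*+\sqrt q\,\sigma_j\delta^*$, and $\sigma_j\Delta^*\le B_j$.

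By (11), the multiplier of stage $j$ has norm at most $5B_j+\sqrt q\,(B_j-B_{j-1})$. Hence (12) reads $2\nu^Ty=\pi^TL_0(y,w)$ with $\pi\in\mathbb K$ and
$$|\pi|\le B_q+5\sqrt q\,B_q+\sqrt q\,B_q\le42\sqrt q\,\rho=O(\sqrt q)\,|\nu|.$$

Finally, $K^*=\{(r,\eta):|D^{-1}\eta|\le r\}$. An element of $K^*$ is the sum of $(|D^{-1}\eta|,\eta)$ and a non-negative multiple of $(1,0)$, and neither summand is longer than the element. The first summand is zero or of the form just treated. For the second, use $t=\alpha_q+\sum_j(g+\delta)$, whose multiplier lies in $\mathbb K$ and has norm $\sqrt{2q+1}$. This proves (L4) with constant $O(\sqrt q)$. ∎

## 4. EXACT PRE-CONDITIONING

Given a block pre-conditioner, lift each cone $K_i$ by Theorem 3.3. The *lifted problem* is
$$\min_{u,w}\ f(u)+\tfrac12\sum_ia_i^T\Theta_ia_i\qquad\text{s.t.}\quad a_i:=L_i(y_i(u),w_i)\in\mathbb K_i,\quad i=1,\dots,M.\tag{13}$$
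Its Hessian $\tilde H$ and constraint matrix $\tilde C$ depend only on $H$, $C$ and $P$, so they can be formed and factorized off-line. Its remaining data are affine in $(h,d)$.

Let $\bar y_i$ be the projection of $y_i(\bar u)$ onto the half-space $\mathbb H_i$. We start FAMA at
$$\tilde\lambda_i^0=\Theta_iL_i(\bar y_i,w_i(\bar y_i)),$$
which requires one pass through the formulas of Step 3.

**Theorem 4.1.** Let $H\succ0$ and let $P$ be any block pre-conditioner.

1. For every $(h,d)$, problem (13) is feasible if and only if Problem 2.1 is feasible. The two problems then have the same optimal value and the same optimal $u$.
2. $\tilde H\succ0$ and $\tilde C^T\tilde C\preceq\tilde H$, so Algorithm 1 applies to (13) with $\tau=1$.
3. If Problem 2.1 has an optimal multiplier $\lambda^*$, the iterates started at $\tilde\lambda^0$ satisfy, for all $k\ge1$,
$$|u^k-u^*|_H\le c\,\max_i\sqrt{\min\{n_i,\log2\kappa_i\}}\;\frac{|P^{-T}\lambda^*|}{k+1},$$
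where $c$ is a universal constant.

*Proof.* Stack the blocks and let $\Gamma$ be the largest constant of the lifts.

By (L4), $L_i(y_i,w_i)\in\mathbb K_i$ implies $y_i\in K_i^{**}=K_i$. The added cost is non-negative on the feasible set by (L1). By (L2), every feasible $u$ extends to a feasible pair at which the added cost is zero. This proves the first claim.

For a direction $(u,w)$, put $y=PCu$ and $a=L(y,w)$. By (L3) and (1),
$$|(u,w)|_{\tilde H}^2=|u|_H^2+a^T\Theta a\ge\tfrac12|u|_H^2+|a|^2.\tag{14}$$
Together with the injectivity in (L3), this proves the second claim.

For the third, put $\nu=P^{-T}\lambda^*$ and $y^*=y(u^*)$. Then $\nu_i\in K_i^*$ and $\nu^Ty^*=0$. Take $\pi$ from (L4) and define
$$\tilde\lambda^*=\Theta a(y^*)+\pi\in\mathbb K.$$
At $(u^*,w(y^*))$, the first summand balances the gradient of the added cost. The second balances $\nabla f(u^*)=C^TP^T\nu$. Complementarity holds because $a(y^*)^T\tilde\lambda^*=0+\nu^Ty^*=0$. Hence $\tilde\lambda^*$ is an optimal multiplier for (13).

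By (L2), the difference $a'=a(y^*)-a(\bar y)$ satisfies $a'^T\Theta a'\le0$. Then (L3) gives $|a'|\le|y^*-\bar y|/\sqrt2$. Since $y_i^*\in\mathbb H_i$, two applications of (1) give
$$|y^*-\bar y|\le|y^*-y(\bar u)|\le|u^*-\bar u|_H=|H^{-1/2}C^TP^T\nu|\le|\nu|.$$
Thus $|\tilde\lambda^*-\tilde\lambda^0|\le(1+1/\sqrt2)\,\Gamma|\nu|$. Lemma 2.2 and (14) yield $|u^k-u^*|_H\le5\Gamma|\nu|/(k+1)$. ∎

We now return to the setting of Section 4 of Pu et al. [2014]. There are polytopic constraints $C_{\rm p}u\ge d_{\rm p}$, which we scale so that $C_{\rm p}^TC_{\rm p}\preceq H$, and an ellipsoidal constraint $|Fu-d_{\rm e}|\le1$. For a terminal ellipsoid, $F$ has full row rank if the system is controllable and the horizon is at least the state dimension.

**Corollary 4.2.** Let $F$ have full row rank $n$. There is a choice of $P$, independent of the measured state, with the following property. If a feasible $\hat u$ satisfies $C_{\rm p}\hat u-d_{\rm p}\ge\eta\mathbf 1$ with $\eta>0$, and $r=|\hat u-\bar u|_H$, then the iterates of Theorem 4.1 satisfy
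$$|u^k-u^*|_H\le\frac{2c\sqrt{n+1}}{k+1}\Big(r+\frac{r^2}\eta\Big).$$
Without polytopic constraints, $|u^k-u^*|_H\le2c\sqrt{n+1}\,|\bar u-u^*|_H/(k+1)$.

*Proof.* Let $W=FH^{-1}F^T$. Scale the linear inequalities by $1/\sqrt2$. For the constraint $(1,Fu-d_{\rm e})\in\mathbb L^{n+1}$, use the block $\operatorname{diag}(2\lambda_{\min}(W),2W)^{-1/2}$. Then (1) holds.

Since $F$ has full row rank, a small perturbation of $\hat u$ is strictly feasible. Hence optimal multipliers $\lambda_{\rm p}$ and $(\lambda_0,\lambda_{\rm e})$ exist. Complementarity gives $\lambda_0=|\lambda_{\rm e}|$, and stationarity gives $|\lambda_{\rm e}|_W\le|u^*-\bar u|_H+|\lambda_{\rm p}|$. Therefore
$$|P^{-T}\lambda^*|\le\sqrt2|\lambda_{\rm p}|+2|\lambda_{\rm e}|_W\le2|u^*-\bar u|_H+4|\lambda_{\rm p}|.$$
Optimality gives $|u^*-\bar u|_H\le r$. Evaluating the Lagrangian at $\hat u$ gives $\eta|\lambda_{\rm p}|_1\le f(\hat u)-f(u^*)\le r^2/2$. Theorem 4.1 proves the first bound. The second follows by omitting $\lambda_{\rm p}$. ∎

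*Remark 4.3.* No margin is required in the ellipsoidal constraint, and the ellipsoid may be arbitrarily thin. The optimal control law and its domain are unchanged, so no invariance condition has to be imposed on the pre-conditioner.

## 5. WORST-CASE EXAMPLES

We consider the problem of minimizing $\frac12|u-p|^2$ over an ellipsoid $\mathcal E$. It is an MPC problem of horizon one for an integrator, with measured state $p$ and the terminal state as decision variable.

### 5.1 Descriptions without auxiliary variables

**Theorem 5.1.** Let $\kappa\ge1$ and $\mathcal E=\{u\in\mathbb R^4:u_1^2+u_2^2+u_3^2+\kappa^2u_4^2\le1\}$. Suppose that $\mathcal E=\{u:Cu-d\in\mathbb C\}$ for some standard cone $\mathbb C$. Then there is $p\notin\mathcal E$ such that Algorithm 1, with $\lambda^0=0$ and any $0<\tau\le\|C\|^{-2}$, satisfies
$$|u^k-u^*|\ge(1-2k/\kappa)\,|p-u^*|\qquad\text{for all }k\ge1.$$

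*Proof.* We first find $p\notin\mathcal E$ for which
$$v:=\operatorname{dist}(Cp-d,\mathbb C)\le\|C\|\,|p-u^*|/\kappa.$$

Let $Q(u)=1-u_1^2-u_2^2-u_3^2-\kappa^2u_4^2$. Write $C_iu-d_i=(s_i(u),s_i'(u))$ and $Q_i=s_i^2-|s_i'|^2$. A quadratic polynomial is either a multiple of $Q$ or non-zero on a dense open subset of $\partial\mathcal E$. Let $I$ be the set of indices with $Q_i=\gamma_iQ$ and $\gamma_i>0$. Negative multiples cannot occur. If $Q_i\equiv0$, constraint $i$ is the linear inequality $s_i\ge0$. Hence $\partial\mathcal E$ has a dense subset, near each point of which all constraints with $i\notin I$ hold.

Comparing coefficients of $u_4^2$ gives
$$\kappa^2\sum_{i\in I}\gamma_i\le|Ce_4|^2\le\|C\|^2.$$
For $i\in I$ we have $s_i^2\ge\gamma_iQ$. Since $Q$ has a non-zero gradient on $\partial\mathcal E$, this implies $s_i>0$ on $\mathcal E$.

On $\{u_4=0\}$ write $s_i(x,0)=s_i(0)+g_i^Tx$. Inserting $x=-g_i/s_i(0)$ into $s_i^2\ge\gamma_iQ$ gives $s_i(0)^2-|g_i|^2\ge\gamma_i$. The mean of $s_i^{-2}$ over the sphere $\{|x|=1,\ u_4=0\}$ is therefore
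$$\frac12\int_{-1}^1\frac{dr}{(s_i(0)+|g_i|r)^2}=\frac1{s_i(0)^2-|g_i|^2}\le\frac1{\gamma_i}.$$
On this sphere $|\nabla Q|^2=4$. Hence the continuous function
$$\Phi=\frac{|\nabla Q|^2}8\sum_{i\in I}\frac{\gamma_i^2}{s_i^2}$$
has mean at most $\|C\|^2/(2\kappa^2)$ there. We can thus choose $u^*$ in the dense subset with $\Phi(u^*)<\|C\|^2/\kappa^2$.

Let $p$ lie at a small distance $\epsilon$ from $u^*$ along the outer normal. For $i\in I$, the distance of $C_ip-d_i$ from its cone is
$$\frac{|s_i'(p)|-s_i(p)}{\sqrt2}=\frac{\gamma_i|\nabla Q(u^*)|}{2\sqrt2\,s_i(u^*)}\,\epsilon+o(\epsilon).$$
Thus $v^2/\epsilon^2\to\Phi(u^*)$, and a small $\epsilon$ gives the required $p$.

Next, Lemma 2.3 of Beck and Teboulle [2009] gives
$$2\tau\big(\mathcal D(\lambda^k)-\mathcal D(\lambda^{k-1})\big)\ge|\lambda^k-\lambda^{k-1}|^2-|\hat\lambda^k-\lambda^{k-1}|^2.$$
The momentum coefficients lie in $[0,1]$, so summation yields
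$$\frac{|\lambda^k-\lambda^{k-1}|^2}{2\tau}\le\mathcal D(\lambda^k)-\mathcal D(0)\le v|\lambda^k|-\tfrac12|C^T\lambda^k|^2.$$
It follows that $\sqrt{|\lambda^k|}\le\sqrt{|\lambda^{k-1}|}+\sqrt{2\tau v}$, and so $|\lambda^k|\le2\tau vk^2$. Consequently,
$$|u^k-p|^2=|C^T\lambda^k|^2\le2v|\lambda^k|\le4k^2|p-u^*|^2/\kappa^2.$$
The triangle inequality completes the proof. ∎

Table 1 compares this result with Corollary 4.2.

| Formulation | Number of cones | Worst-case iterations to halve the error |
|---|---|---|
| Original constraint, cold start | 1 | at least $\kappa/4$ |
| Any exact description in $u$ alone, cold start | arbitrary | at least $\kappa/4$ |
| Lifted problem (13) | $O(\log\log\kappa)$ | $O(1)$ |

*Table 1. FAMA on the ellipsoid of Theorem 5.1 for large $\kappa$. Errors are relative to $|p-u^*|$.*

### 5.2 The number of cones

Let $\kappa>1$, $\kappa_j=\kappa^{j/n}$ and $\mathcal E=\{u\in\mathbb R^{n+1}:\sum_{j=0}^n\kappa_j^2u_j^2\le1\}$. Consider any family of problems
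$$\min_{z=(u,w)}\ \tfrac12z^T\tilde Hz+\tilde h^Tz-p^Tu\qquad\text{s.t.}\quad\tilde Cz-\tilde d\in\mathbb K,\tag{15}$$
where only $p$ varies and $\tilde H\succ0$. We scale the constraints so that $\tilde C^T\tilde C\preceq\tilde H$. The standard cone $\mathbb K$ has $N$ factors of arbitrary dimensions.

**Theorem 5.2.** Suppose that for every $p$ the optimal $u$ in (15) is the projection of $p$ onto $\mathcal E$. Suppose also that there is always an optimal multiplier of norm at most $\Gamma|p|+\Gamma_0$, where $\Gamma\ge1$ and $\Gamma_0$ are independent of $p$. Then
$$N\ge\frac n4\log\frac{\log\kappa}{n\log(20\Gamma N)}-n.$$
In particular, for fixed $n$ and $\Gamma$, we have $N\ge(\frac14-o(1))\,n\log\log\kappa$ as $\kappa\to\infty$.

The lifted problem of Corollary 4.2 meets these hypotheses with $\Gamma=O(\sqrt n)$ and $N=O(n\log\log\kappa)$. This follows from the formula for $\tilde\lambda^*$ in the proof of Theorem 4.1.

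*Proof.* For $u\in\mathcal E$, let $z(u)$ solve (15) with $p=u$, and put $a(u)=\tilde Cz(u)-\tilde d$. Adding the variational inequalities at two such points gives
$$|a(u)-a(u')|\le|z(u)-z(u')|_{\tilde H}\le|u-u'|.$$

Let $\nu$ be an outer normal at $u\in\partial\mathcal E$. For $p=u+r\nu$ with $r>0$, the solution is still $z(u)$, since the optimal $w$ for a given $u$ does not depend on $p$. Divide the multipliers by $r$ and take a cluster point as $r\to\infty$. This gives $\pi\in\mathbb K$ with
$$|\pi|\le\Gamma|\nu|,\qquad\pi^Ta(u)=0,\qquad\tilde C^T\pi=-(\nu,0).$$
For the end point $e_0$ of the longest axis, put $a_0=a(e_0)$. Then $\pi^Ta_0=\nu^T(u-e_0)$.

We use the Jordan product $(t,x)\circ(t',x')=(tt'+x^Tx',\,tx'+t'x)/\sqrt2$ on each second-order cone, and the ordinary product on each half-line. The following facts are standard (Alizadeh and Goldfarb [2003]).

- The trilinear form $(a\circ a')^Ta''$ is symmetric, and $|a\circ a|\le|a|^2$.
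- Orthogonal elements of $\mathbb K$ have product zero.
- We can write $a_0=\sum_l\eta_lc_l$ and $a_0\circ a_0=\sum_l\eta_l^2c_l$, with at most $2N$ eigenvalues $\eta_l\ge0$ and unit vectors $c_l\in\mathbb K$.

Since $a(u)\circ\pi=0$, these facts imply
$$\sum_l\eta_l^2c_l^T\pi=\big((a_0-a(u))\circ(a_0-a(u))\big)^T\pi\le|\pi|\,|u-e_0|^2.$$
Also $0\le c_l^T\pi\le|\pi|$. Therefore
$$\nu^T(u-e_0)=\sum_l\eta_lc_l^T\pi\le\Gamma|\nu|\sum_{\eta_l>0}\min\Big\{\eta_l,\frac{|u-e_0|^2}{\eta_l}\Big\}.\tag{16}$$

Fix $j\ge1$ and $s\in[1,\kappa_j]$. With $\theta=s/\kappa_j$, take
$$u=\cos\theta\,e_0+\kappa_j^{-1}\sin\theta\,e_j,\qquad\nu=\cos\theta\,e_0+\kappa_j\sin\theta\,e_j.$$
Then $\nu^T(u-e_0)=1-\cos\theta\ge\theta^2/3$, $|\nu|\le\sqrt2s$ and $|u-e_0|\le\frac32\theta^2$. Put $A=20\Gamma N$. The largest term in (16) shows that some eigenvalue lies in the interval
$$\kappa_j^{-2}\,[\,s/A,\ As^3\,].\tag{17}$$

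Use $s=A^{4^i}$ for all integers $i\ge1$ with $A^{4^{i+1}}\le\kappa^{2/n}$. These values lie in $[1,\kappa_j]$. For fixed $j$, the intervals (17) are disjoint and contained in $(\kappa_j^{-2},\kappa_{j-1}^{-2})$. There are at least $\frac12\log\frac{\log\kappa}{n\log A}-2$ of them. Summing over $j=1,\dots,n$ and comparing with the bound $2N$ on the number of eigenvalues proves the theorem. ∎

## 6. CONCLUSION

For strongly convex quadratic costs, second-order cone constraints can be pre-conditioned by arbitrary matrices while keeping the solution and the closed-form projections of FAMA. The loss in the cold-start bound is at most of the order of the square root of the largest cone dimension. Auxiliary variables are necessary for this, and the number of cones is asymptotically optimal in the sense of Theorem 5.2.

The upper bounds concern the $O(1/k)$ certificate. They do not cover arbitrary warm starts or local linear rates. The universal constant is large and has not been optimized, and we make no claim about running time relative to iterative projection. Whether the factor $\sqrt{\min\{n,\log2\kappa\}}$ can be replaced by a constant remains open.
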